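# A Criterion for the Consistency of Multi-class Maximum Likelihood under Stochastic Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract**

In ordinal classification with monotonicity constraints, class probabilities can be estimated by maximizing the multinomial likelihood under the stochastic dominance principle. We determine when this method works for $K$ classes on an arbitrary finite set of partially ordered objects. The answer is given by a *boundary index* $\theta\in(0,1]$, the value of a linear program that depends only on the dominance relation and on $K$.

Suppose that the class indices are independent and that their distributions satisfy the principle. Then every maximizer has expected total variation error at most $7\theta^{1/10}$, on average over the training objects. Suppose also that no class probability exceeds $\min\{\lambda/K,1-1/\lambda\}$ and that at most $\lambda$ objects share a description. Then every maximizer has error at least $c(\lambda)\theta^{38}$, even for the cumulative probabilities.

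Under these assumptions, with $\lambda$ fixed, maximum likelihood is therefore consistent if and only if $\theta\to0$. This means $K=o(n^{1/(m+1)})$ for $n$ objects drawn from any fixed density on $\mathbb R^m$, and $K=o(\sqrt{\log n})$ for the Boolean cube with $n$ vertices. In both cases, decomposition into binary problems estimates the cumulative probabilities consistently for all $K$.

**Keywords:** Ordinal Classification, Monotonicity Constraints, Stochastic Dominance, Maximum Likelihood Estimation, Statistical Consistency, Isotonic Regression, Dominance-based Rough Set Approach.

## 1 Introduction

An ordinal classification problem involves a set $X$ of $n$ objects, each assigned to one of $K\ge2$ ordered classes. The objects are compared by a reflexive and transitive *dominance relation* $\succeq$. Usually $X\subset\mathbb R^m$, and $x\succeq z$ means that $x$ is at least as good as $z$ on all $m$ attributes. The *stochastic dominance principle* requires that the class distribution at $x$ then stochastically dominate the one at $z$.

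Kotłowski, Dembczyński, Greco and Słowiński [15] used this principle to give a statistical foundation to the Dominance-based Rough Set Approach (DRSA) [11]. For two classes they estimated the probabilities by maximum likelihood (ML), which amounts to isotonic regression. They also formulated the ML problem for $K$ classes, but set it aside because its solution need not be unique, and solved $K-1$ binary problems instead. This leaves open whether the multi-class likelihood recovers the probabilities at all.

ML estimation under stochastic ordering is classical for a fixed number of populations [5, 10]. Under the stronger hazard rate order it is known to be inconsistent [19]. For regression, the theory has concentrated on the binary decomposition, now called isotonic distributional regression. It has been analyzed for finitely many populations [9], for one real attribute [18], for partial orders [13, 16] and for censored data [2]. Its consistency in [13] rests on a bound on the size of antichains, which also give lower bounds in ordinary isotonic regression [12]. We know of no published result that decides the consistency of the full likelihood for a general dominance relation and number of classes.

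In this paper we give such a result, in the form of two finite-sample inequalities. A single number $\theta$, computable before any class index is seen, bounds the error of every maximizer from above. It also bounds the error from below, provided that the class probabilities are not concentrated and that only boundedly many objects share a description. The lower bound holds at *every* such distribution, not only in the worst case. Non-uniqueness is thus not the real obstacle: when $\theta$ is small all maximizers are accurate, and otherwise none is.

We first describe the estimation problem and define $\theta$. Next we show that every monotone model has a short approximate description, which gives the upper bound. We then construct a perturbation which would increase the likelihood if the estimate were accurate, and this gives the lower bound. Finally, we find the critical number of classes for continuous and for binary attributes.

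As in [15], errors are measured on the training objects. The word "consistent" is used only in its statistical sense.

## 2 Multi-class probability estimation

Write $D^+(x)=\{z\in X:z\succeq x\}$. Objects that dominate each other are *indiscernible*, and the classes of this equivalence are *granules*. The *width* $w$ is the largest number of pairwise incomparable objects. By Dilworth's theorem [7], $X$ can be partitioned into $w$ chains. Let $\mathcal M$ be the set of *isotonic* functions $h:X\to[0,1]$, that is, those with $h(x)\ge h(z)$ whenever $x\succeq z$.

We number the classes from the best to the worst. A *model* is a sequence

$$0=G_0\le G_1\le\dots\le G_K=1,\qquad G_k\in\mathcal M .$$

Here $G_k(x)$ is the probability that $x$ belongs to one of the $k$ best classes, and $q_k=G_k-G_{k-1}$ is the probability of class $k$. The condition $G_k\in\mathcal M$ is the stochastic dominance principle. Throughout, the observed class indices $c_x$ are independent and follow a true model $F$, with class probabilities $p_k$.

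An *ML estimator* is any rule that selects a model $\hat G$ maximizing $\prod_x q_{c_x}(x)$. The set of models is compact and contains the uniform model, so a maximizer exists and its *fitted probabilities* $a_x=\hat q_{c_x}(x)$ are positive. The set is also convex. Differentiating the log-likelihood along a segment gives

$$\sum_{x\in X}\frac{q_{c_x}(x)}{a_x}\le n\qquad\text{for every model }G. \tag{1}$$

We use two measures of error:

$$R_{\rm cum}(\hat G)=E\,\frac1{nK}\sum_{x}\sum_{k=1}^K|\hat G_k(x)-F_k(x)|,\qquad R_{\rm tv}(\hat G)=E\,\frac1{2n}\sum_x\sum_{k=1}^K|\hat q_k(x)-p_k(x)| .$$

Clearly $R_{\rm cum}\le R_{\rm tv}$. The smaller measure is the relevant one for DRSA. The stochastic lower approximations of upward unions of classes are the sets $\{F_k\ge\alpha\}$, and $|\hat G_k(x)-F_k(x)|$ is the length of the range of thresholds $\alpha$ at which $x$ is misplaced.

For comparison, we record a standard bound for the binary decomposition.

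**Theorem 1** *Let $\tilde G_k$ be the isotonic regression of the indicators $\mathbf 1\{c_x\le k\}$. Then $R_{\rm cum}(\tilde G)\le (w/n)^{1/4}$ for every $K$ and every true model.*

**Proof.** Put $\xi_x=\mathbf 1\{c_x\le k\}-F_k(x)$. Since $\tilde G_k$ is a projection onto a convex set containing $F_k$, we have $E\|\tilde G_k-F_k\|_2^2\le E\langle\xi,\tilde G_k\rangle$. On a chain $C$, this inner product is at most the largest sum of $\xi$ over an upper segment of $C$. By Doob's inequality, that maximum has expectation at most $\sqrt{|C|}$. Summing over $w$ chains gives at most $\sqrt{wn}$, and the Cauchy–Schwarz inequality finishes the proof. ■

## 3 Boundary index of a dominance relation

For $h\in\mathcal M$ and $x\in X$, define

$$\Phi_{h,x}(t)=\sum_{z\in D^+(x)}(t-h(z))_+ .$$

This is the total amount by which $h$ must be raised in order to reach level $t$ at $x$ and remain isotonic. The function $\Phi_{h,x}$ is convex, and it vanishes exactly for $t\le h(x)$. The *upper approximation* of $h$ and the *boundary* of $h$ are

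$$u_h(x)=\max\{t\le1:\Phi_{h,x}(t)\le1\},\qquad \omega_h(x)=u_h(x)-h(x).$$

Thus $\omega_h$ is a one-sided local modulus of continuity for the $\ell_1$ distance, in the spirit of [8]. The *boundary index* is

$$\theta=\theta(X,K)=\max_{h\in\mathcal M}\ \frac1n\sum_{x\in X}\min\{1,K\omega_h(x)\}. \tag{2}$$

With one extra variable for each positive part and each minimum, (2) becomes a linear program of size $O(n^2)$.

We shall use three elementary properties.

- **(P1)** The function $u_h$ is isotonic, because $\Phi_{h,z}\le\Phi_{h,x}$ for $z\succeq x$.
- **(P2)** The map $h\mapsto\omega_h(x)$ is concave and continuous. Indeed, $\Phi_{h,x}(t)$ is jointly convex in $(h,t)$, and $|u_h-u_{h'}|\le\|h-h'\|_\infty$.
- **(P3)** If $\tau\ge1$ and $t=h(x)+\tau\omega_h(x)<1$, then $\Phi_{h,x}(t)\ge\tau$. This follows from convexity, since in this case $\Phi_{h,x}(u_h(x))=1$.

The index has a combinatorial meaning. Consider an isotonic assignment $X\to\{1,\dots,b\}$, and call $x$ *weakly supported* if $D^+(x)$ contains at most $b$ objects with the same assigned value as $x$. Let $\mu(b)$ be the largest fraction of weakly supported objects over all such assignments.

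**Lemma 2** *For every integer $b\ge1$,*

$$\mu(b)\min\{1,K/b\}\le\theta\le\mu(b)+2K/b .$$

**Proof.** Given an assignment $y$, take $h=(y-1)/b$. Every weakly supported object has $\omega_h\ge1/b$, which proves the first inequality.

Given $h$, take $y=\max\{1,\lceil bh\rceil\}$. If $\omega_h(x)\ge2/b$, then each $z\in D^+(x)$ with $y(z)=y(x)$ contributes at least $1/b$ to $\Phi_{h,x}(u_h(x))\le1$. Hence $x$ is weakly supported. Every other object contributes at most $2K/b$ to the sum in (2). ■

Boundaries may have very different sizes in different parts of $X$. The next lemma provides one scale that controls all of them.

**Lemma 3** *There is $h^*\in\mathcal M$ such that $\omega=\omega_{h^*}$ and $r=1/K+\omega$ satisfy*

$$\sum_x\frac{\omega_h(x)}{r(x)}\le n\qquad\text{for every }h\in\mathcal M, \tag{3}$$

*and at least $\theta n/4$ objects satisfy $\omega(x)\ge\theta r(x)/4$.*

**Proof.** Let $h^*$ maximize $\sum_x\ln(1/K+\omega_h(x))$. Moving from $h^*$ towards $h$ and using (P2), we get

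$$\sum_x\omega_h(x)/r(x)\le\sum_x\omega(x)/r(x)\le n.$$

For $s,s'\ge0$ we have $\min\{1,s\}\le(s+s')/(1+s')$. Take $s=K\omega_h(x)$ and $s'=K\omega(x)$, with $h$ optimal in (2). This gives $\theta n\le2\sum_x\omega(x)/r(x)$. Each term of the last sum is at most 1, and the terms smaller than $\theta/4$ add up to at most $\theta n/4$. The second claim follows. ■

From now on, $h^*$, $\omega$ and $r$ are those of Lemma 3. They do not depend on the class indices.

## 4 Coding of monotone models

We now describe a model approximately by marking a small subset of the observations. The idea is related to sample compression [17] and to the fingerprints of Kleitman and Winston [14]. The growth process used for decoding resembles Hammersley's process [1].

Let $I$ be a set of observations. Each $i\in I$ is attached to an object $x_i$, with at most two observations per object. Give the observations independent *times* $t_i$ with densities $f_{x_i}$, where

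$$f_x(t)=p_{\lceil t\rceil}(x),\qquad 0<t<K.$$

Then $c_i=\lceil t_i\rceil$ has the class distribution of $x_i$. Conversely, such times are obtained from class indices by subtracting independent uniform variables on $(0,1)$. Almost surely the times are distinct and are not integers.

Fix $\tau\ge1$, and let $\mathcal T$ be the family of sets $T\subseteq I$ with $|T|\le n/\tau$. The usual bound on binomial sums gives

$$\ln|\mathcal T|\le (n/\tau)\ln(2e\tau)\le2n\tau^{-2/3}. \tag{4}$$

For $T\in\mathcal T$, start with $L=0$ and visit the elements of $T$ in order of time. At observation $i$, compute

$$\ell=\min\{1,\ L(x_i)+\tau\omega_L(x_i)\}$$

and replace $L$ by $\max\{L,\ell\}$ on $D^+(x_i)$. Let $L^T_t\in\mathcal M$ be the function obtained from the visits strictly before time $t$. For fixed $T$ this process is *predictable*: its value at $t$ is determined by the arrivals before $t$.

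**Lemma 4** *For all $H_1\le\dots\le H_K$ in $\mathcal M$ there is $T\in\mathcal T$ such that $L^T_t\le H_{\lceil t\rceil}$ for $0<t\le K$, and*

$$0\le H_{c_i}(x_i)-L^T_{t_i}(x_i)\le\tau\,\omega_{L^T_{t_i}}(x_i)\qquad\text{for all }i\notin T. \tag{5}$$

**Proof.** Go through $I$ in order of time, and put $i$ into $T$ exactly when the right inequality in (5) fails. In that case $\ell<H_{c_i}(x_i)\le1$. Since $H_{c_i}$ is isotonic, the updated $L$ remains below it. By (P3), the update increases $\sum_xL(x)$ by at least $\tau$. This sum never exceeds $n$, so $|T|\le n/\tau$. ■

The set $T$ depends on the data. To control the right side of (5), we need a bound that is uniform in $T$.

**Lemma 5** *For each $T\in\mathcal T$, let $V^T_t(x)\in[0,1]$ be predictable. Suppose that, for some $\beta>0$, always $\sum_x\int_0^KV^T_t(x)f_x(t)\,dt\le\beta n$. Then*

$$E\max_{T\in\mathcal T}\sum_{i\in I}V^T_{t_i}(x_i)\le\big(6\sqrt\beta+2\tau^{-2/3}\big)n .$$

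**Proof.** Let $S_x(t)=\int_t^Kf_x$. The variables $S_{x_i}(t_i)$ are uniform, so observations with $S_{x_i}(t_i)<\sqrt\beta$ contribute at most $2n\sqrt\beta$ in expectation. Let $Z^T$ be the sum over the other observations.

The counting process of observation $i$ has intensity

$$\kappa_i(t)=\mathbf 1\{t\le t_i\}f_{x_i}(t)/S_{x_i}(t).$$

For bounded predictable $W_i$, the exponential supermartingale of counting processes without common jumps [4] gives

$$E\exp\Big(\sum_iW_i(t_i)-\sum_i\int_0^K(e^{W_i(t)}-1)\kappa_i(t)\,dt\Big)\le1 .$$

Take $W_i(t)=V^T_t(x_i)\mathbf 1\{S_{x_i}(t)\ge\sqrt\beta\}$. Since $e^v-1\le2v$ on $[0,1]$, the subtracted term is at most $4n\sqrt\beta$. Hence $Ee^{Z^T}\le e^{4n\sqrt\beta}$, and Jensen's inequality gives

$$E\max_TZ^T\le\ln|\mathcal T|+4n\sqrt\beta.$$

Now use (4). ■

## 5 Accuracy of maximum likelihood for a small index

The upper bound needs no assumption beyond those of Section 2. Its first step is van de Geer's device for convex models [20].

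**Theorem 6** *For every $X$, every $K$ and every true model, every ML estimator satisfies*

$$R_{\rm tv}(\hat G)\le7\,\theta^{1/10}.$$

**Proof.** For a model $G$, and wherever $p_k(x)>0$, put

$$\varphi_G(x,k)=\frac{2q_k(x)}{q_k(x)+p_k(x)}\in[0,2].$$

The likelihood of $\hat G$ is at least that of $(\hat G+F)/2$. Thus $\sum_x\ln\varphi_{\hat G}(x,c_x)\ge0$, and so $\sum_x\varphi_{\hat G}(x,c_x)\ge n$. On the other hand, at each object,

$$\sum_k\frac{2p_kq_k}{p_k+q_k}=1-\frac12\sum_k\frac{(p_k-q_k)^2}{p_k+q_k}\le1-\Big(\frac12\sum_k|p_k-q_k|\Big)^2 ,$$

where terms with $p_k+q_k=0$ are omitted. Let $(c'_x)$ be an independent copy of the class indices, and let $\sigma_x$ be independent random signs. Jensen's inequality and symmetrization give

$$nR_{\rm tv}(\hat G)^2\le E\sup_G\sum_x\sigma_x\big(\varphi_G(x,c_x)-\varphi_G(x,c'_x)\big). \tag{6}$$

Apply Section 4 to these $2n$ observations. Given $G$, take $T$ from Lemma 4 for $H_k=G_k$, and $T'$ for $H_k=G_{k-1}$. Define

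$$\tilde q_i=\big(L^T_{t_i}(x_i)-L^{T'}_{t_i}(x_i)\big)_+,\qquad\tilde\varphi_i=\frac{2\tilde q_i}{\tilde q_i+p_{c_i}(x_i)},\qquad V^T_t(x)=\min\Big\{1,\frac{\tau\omega_{L^T_t}(x)}{f_x(t)}\Big\},$$

with $V^T_t(x)=0$ where $f_x(t)=0$. The map $q\mapsto2q/(q+p)$ is $(2/p)$-Lipschitz on $[0,\infty)$. By (5), for $i\notin T\cup T'$,

$$|\varphi_G(x_i,c_i)-\tilde\varphi_i|\le2V^T_{t_i}(x_i)+2V^{T'}_{t_i}(x_i).$$

For the remaining observations, of which there are at most $2n/\tau$, the difference is at most 2.

Put $\bar L=\frac1K\int_0^KL^T_t\,dt\in\mathcal M$. By (P2) and (2),

$$\sum_x\int_0^KV^T_t(x)f_x(t)\,dt\le\sum_x\min\{1,\tau K\omega_{\bar L}(x)\}\le\tau\theta n .$$

By Lemma 5, replacing $\varphi_G$ by $\tilde\varphi$ in (6) therefore costs at most

$$\big(4/\tau+24\sqrt{\tau\theta}+8\tau^{-2/3}\big)n.$$

Given the times, there are at most $|\mathcal T|^2$ vectors $\tilde\varphi$. For $N$ vectors of Euclidean norm at most $B$, the expected largest inner product with random signs is at most $B\sqrt{2\ln N}$ [3]. In (6) we have $B=2\sqrt n$, so by (4) this term is at most $6n\tau^{-1/3}$. Altogether,

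$$R_{\rm tv}(\hat G)^2\le18\tau^{-1/3}+24\sqrt{\tau\theta}.$$

For $\tau=\theta^{-3/5}$ the right side equals $42\,\theta^{1/5}$. ■

## 6 Fitted probabilities and separation of objects

The lower bound needs a nondegeneracy assumption. For $\lambda\ge2$, call the problem *$\lambda$-regular* if no granule has more than $\lambda$ objects and

$$p_k(x)\le\min\{\lambda/K,\ 1-1/\lambda\}\qquad\text{for all }x\text{ and }k.$$

For example, distinct objects with uniformly distributed classes form a 2-regular problem.

The mechanism of failure is as follows. A model that is steeper in $x$ has more room to concentrate probability on the observed classes. If $\theta$ is not small, this gain outweighs the loss caused by using the wrong slope. To measure the gain we need an upper bound on the fitted probabilities, and a direction in which to steepen the model.

**Lemma 7** *In a $\lambda$-regular problem, for every ML estimator and every $\eta\in(0,1]$,*

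$$E\,\big|\{x:a_x>2\lambda(9/\eta)^4\,r(x)\}\big|\le\eta n .$$

**Proof.** Put $M_0=2\lambda(9/\eta)^4$ and $\tau=(9/\eta)^{3/2}$. Apply Lemma 4 to $H_k=\hat G_k$, with one observation per object. Since $L^T_{k-1}\le\hat G_{k-1}$, every $x\notin T$ satisfies $a_x\le Q^T_{t_x}(x)$, where

$$Q^T_t(x)=\tau\omega_{L^T_t}(x)+L^T_t(x)-L^T_{\lceil t\rceil-1}(x).$$

The difference of the last two terms has integral at most 1 over $(0,K)$, by telescoping. By (3) and $r\ge1/K$, for every $T\in\mathcal T$,

$$\sum_x\int_0^K\frac{Q^T_t(x)}{r(x)}f_x(t)\,dt\le\frac\lambda K(\tau Kn+Kn)\le2\lambda\tau n .$$

Hence Lemma 5 applies to $V^T=\min\{1,Q^T/(M_0r)\}$ with $\beta=(\eta/9)^2$. An object with $a_x>M_0r(x)$ either belongs to $T$ or has $V^T_{t_x}(x)=1$. The expected fraction of such objects is at most $1/\tau+6\eta/9+2\eta/9\le\eta$. ■

The direction of steepening is an average of three functions. Write $u=u_{h^*}$ and $\Phi_x=\Phi_{h^*,x}$, and define

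$$v(x)=\int_0^1(1-\Phi_x(t))_+\,dt,\qquad g=\frac{h^*+u+v}3 .$$

The functions $h^*$, $u$ and $v$ are isotonic, and $h^*\le v\le u$. Hence $g\in\mathcal M$ and $g+\omega/3\le1$. Given $\varepsilon>0$, write $z\lhd x$ if

$$z\ne x,\qquad x\succeq z,\qquad g(x)-g(z)<\varepsilon\,\omega(z).$$

These are the comparable pairs that $g$ fails to separate. The next lemma shows that, on a large subset, there are few of them.

**Lemma 8** *Let $\nu,\zeta\in(0,1]$ and $\varepsilon=\nu\zeta^2/1200$. Let $B$ consist of at least $\nu n$ objects, no two of them indiscernible. Then some $A\subseteq B$ with $|A|\ge\nu n/4$ satisfies*

$$\sum_{z,x\in A:\ z\lhd x}\omega(z)\le2\zeta|A|. \tag{7}$$

**Proof.** Along a comparable pair, each of $h^*$, $u$ and $v$ increases by at most three times the increase of $g$. In particular, $z\lhd x$ implies $|\omega(x)-\omega(z)|\le3\varepsilon\omega(z)$, so $\omega(x)$ and $\omega(z)$ are within a factor 2 of each other.

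Fix $z\in B$ with $\omega(z)>0$. We count the triples $z\lhd x\lhd z'$ in $B$. In such a triple $g(z')-g(z)\le3\varepsilon\omega(z)$, so

$$h^*(z')-h^*(z)\le\omega(z)/2,\qquad v(z')-v(z)\le9\varepsilon\omega(z). \tag{8}$$

By the first inequality, $z'$ contributes at least $\omega(z)/2$ to $\Phi_z(u(z))\le1$. There are therefore at most $2/\omega(z)$ choices of $z'$.

Fix $z'$ too, and suppose there are $N$ choices of $x$. Each satisfies $h^*(x)\le h^*(z')$. Each also lies in $D^+(z)\setminus D^+(z')$, because $x$ and $z'$ are not indiscernible. Since $\Phi_{z'}\le\Phi_z\le1$ on $[0,u(z)]$,

$$v(z')-v(z)\ge\int_{h^*(z')}^{u(z)}\big(\Phi_z(t)-\Phi_{z'}(t)\big)\,dt\ge\frac N2\big(u(z)-h^*(z')\big)^2\ge\frac{N\omega(z)^2}8 .$$

By (8), $N\le72\varepsilon/\omega(z)$. So at most $144\varepsilon/\omega(z)^2$ triples start at $z$.

Let $d^-(x)$ and $d^+(x)$ be the numbers of $\lhd$-predecessors and $\lhd$-successors of $x$ in $B$. Counting triples by their middle element gives

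$$\sum_{x\in B}\omega(x)^2d^-(x)d^+(x)\le576\,\varepsilon n\le\nu\zeta^2n/2 .$$

Hence at least $\nu n/2$ objects of $B$ satisfy $\omega d^-\le\zeta$ or $\omega d^+\le\zeta$. Let $A$ be the larger of the two sets defined by these conditions. Under the second condition, (7) follows by grouping the pairs by $z$. Under the first, it follows by grouping them by $x$ and using $\omega(z)\le2\omega(x)$. ■

## 7 Failure of maximum likelihood for a large index

We first write the optimality condition (1) for a family of perturbations. Let $\psi(t)=t(1-t)$. With $c=c_x$, put

$$\hat s_x=1-\hat G_c(x)-\hat G_{c-1}(x),\qquad\bar\psi_x=\frac{\psi(\hat G_c(x))+\psi(\hat G_{c-1}(x))}2 .$$

**Lemma 9** *Let $\gamma\ge0$. Let $e_0,\dots,e_K\in\mathcal M$, which may depend on the class indices, satisfy $e_k-e_{k-1}\ge-\gamma/K$. With $c=c_x$, put $\bar e_x=(e_c(x)+e_{c-1}(x))/2$ and $j_x=e_c(x)-e_{c-1}(x)$. Then every maximizer $\hat G$ satisfies*

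$$\sum_x\hat s_x\bar e_x+\sum_x\frac{\bar\psi_x\,(j_x)_+}{a_x}\le\gamma n . \tag{9}$$

**Proof.** Define

$$G_k=\frac{\hat G_k+\psi(\hat G_k)e_k+\gamma k/K}{1+\gamma}.$$

The function $t+\psi(t)e$ is nondecreasing in both arguments on $[0,1]^2$, so each $G_k$ is isotonic. Also $G_0=0$, $G_K=1$, and

$$(1+\gamma)(G_k-G_{k-1})\ge\psi(\hat G_{k-1})(e_k-e_{k-1})+\gamma/K\ge0 .$$

Thus $G$ is a model. Since $\psi(\hat G_c(x))-\psi(\hat G_{c-1}(x))=a_x\hat s_x$, we have

$$(1+\gamma)\,q_{c}(x)=a_x+a_x\hat s_x\bar e_x+\bar\psi_xj_x+\gamma/K .$$

The last two terms add up to at least $\bar\psi_x(j_x)_+$. Substituting into (1) gives (9). ■

**Theorem 10** *For each $\lambda\ge2$ there is $c(\lambda)>0$ such that, in every $\lambda$-regular problem, every ML estimator satisfies*

$$R_{\rm cum}(\hat G)\ge c(\lambda)\,\theta^{38}.$$

**Proof.** Put

$$\Delta_x=\max_k|\hat G_k(x)-F_k(x)|,\qquad \delta=E\,\frac1n\sum_x\Delta_x,$$

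and choose the parameters

$$\eta=\frac\theta{256\lambda},\qquad M_0=2\lambda\Big(\frac9\eta\Big)^4,\qquad M=\frac{2^{15}\lambda^2M_0}{\theta^2},$$

$$\nu=\frac\theta{8\lambda},\qquad\zeta=\frac1{32\lambda M},\qquad\varepsilon=\frac{\nu\zeta^2}{1200},\qquad\gamma=\frac\varepsilon M .$$

Then $\gamma$ equals $\theta^{19}$ times a constant depending only on $\lambda$. We first show that $\delta\ge2\gamma/3$.

Let $s_x=1-F_{c_x}(x)-F_{c_x-1}(x)$. Then $|s_x|\le1$ and $|\hat s_x-s_x|\le2\Delta_x$. We may generate $c_x$ from a uniform variable $U_x$ by the condition $F_{c_x-1}(x)<U_x\le F_{c_x}(x)$. Then $s_x=E(1-2U_x\mid c_x)$, which gives

$$Es_x=0,\qquad E(s_x)_+\ge\frac12Es_x^2=\frac{1-\sum_kp_k(x)^3}6\ge\frac1{6\lambda}. \tag{10}$$

*Step 1: large width.* Take $w$ pairwise incomparable objects. Let $J$ consist of all objects that strictly dominate one of them, together with the granules of those among them that have $s_x>0$. The indicator of $J$ is isotonic. Lemma 9, with $e_k=\mathbf 1_J$ and with 0 in place of $\gamma$, gives $\sum_{x\in J}\hat s_x\le0$. By (10) and independence, $E\sum_{x\in J}s_x\ge w/(6\lambda)$. Therefore

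$$\delta\ge\frac w{12\lambda n}.$$

If $w\ge\theta n/(32M^2)$, this already gives $\delta\ge\gamma$. We may thus assume that $w<\theta n/(32M^2)$.

*Step 2: choice of objects.* A chain contains at most $4M^2$ objects with $\omega\ge1/M$. Indeed, their values of $h^*$ lie in $[0,1-1/M]$, which is covered by at most $2M$ intervals of length $1/(2M)$. If $x$ is a lowest such object in one interval, then each such object in that interval contributes at least $1/(2M)$ to $\Phi_x(u(x))\le1$.

By Dilworth's theorem, fewer than $\theta n/8$ objects have $\omega\ge1/M$. Remove them from the set given by Lemma 3, and keep one object from each remaining granule. This leaves at least $\nu n$ objects satisfying

$$\theta r(x)/4\le\omega(x)<1/M. \tag{11}$$

Let $A$ be the subset supplied by Lemma 8. It is not random, and $|A|\ge\theta n/(32\lambda)$.

*Step 3: the perturbation.* Define

$$e_k(x)=\max\Big\{g(x),\ \max_{z\in A:\ x\succeq z,\ c_z\le k}\Big(g(z)+\varepsilon\omega(z)-\gamma\,\frac{k-c_z}K\Big)\Big\},$$

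where an empty inner maximum is ignored. These functions belong to $\mathcal M$ and satisfy $e_k-e_{k-1}\ge-\gamma/K$. By (11), $g\le e_k\le g+\gamma$. Since $g$ is not random and $Es_x=0$,

$$E\sum_x\hat s_x\bar e_x\ge-(\gamma+2\delta)n. \tag{12}$$

Call $x\in A$ *blocked* if some $z\in A$ satisfies

$$z\lhd x\qquad\text{and}\qquad0\le c_x-1-c_z<MK\omega(z).$$

Any term of the inner maximum that exceeds $g(x)$ at $k=c_x-1$ comes from such a $z$. So an unblocked $x\in A$ has $e_{c_x-1}(x)=g(x)$. The term $z=x$ at $k=c_x$ then gives $j_x\ge\varepsilon\omega(x)$.

By independence, a given $z\lhd x$ blocks $x$ with probability at most $\lambda(M\omega(z)+1/K)$. This is at most $2\lambda M\omega(z)$, because (11) gives $1/K\le r(z)\le4\omega(z)/\theta\le M\omega(z)$. By (7), the expected number of blocked objects is at most $4\lambda M\zeta|A|=|A|/8$.

*Step 4: the gain.* With probability $1/2$ we have $U_x\in[1/4,3/4]$. In that case $F_{c_x}(x)\ge1/4$ and $F_{c_x-1}(x)\le3/4$, so

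$$\psi(F_{c_x}(x))+\psi(F_{c_x-1}(x))\ge\frac{1-p_{c_x}(x)}4\ge\frac1{4\lambda}.$$

If also $\Delta_x\le1/(16\lambda)$, then $\bar\psi_x\ge1/(16\lambda)$, since $\psi$ is 1-Lipschitz.

Call $x\in A$ *good* if both of these conditions hold, $x$ is not blocked, and $a_x\le M_0r(x)$. By Step 3, Lemma 7 and Markov's inequality, the expected number of good objects is at least

$$\frac{|A|}2-\frac{|A|}8-\eta n-16\lambda\delta n\ \ge\ \Big(\frac\theta{128\lambda}-16\lambda\delta\Big)n .$$

By (11), each good object contributes at least $\varepsilon\theta/(64\lambda M_0)$ to the second sum in (9). All other terms of that sum are nonnegative. By the choice of $M$, its expectation is at least $(4\gamma-\delta)n$. Together with (9) and (12), this gives

$$-\gamma-2\delta+4\gamma-\delta\le\gamma,$$

that is, $\delta\ge2\gamma/3$.

*Step 5: from the largest error to the average error.* Suppose that $\hat G_k(x)-F_k(x)=\Delta_x$. Then

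$$\hat G_{k+l}(x)-F_{k+l}(x)\ge\Delta_x-\lambda l/K\qquad(0\le l\le K-k).$$

The left side vanishes at $l=K-k$, so this range includes all $l<K\Delta_x/\lambda$. Summing over those $l$ gives

$$\frac1K\sum_{k'}|\hat G_{k'}(x)-F_{k'}(x)|\ge\frac{\Delta_x^2}{2\lambda}.$$

For the opposite sign, use $k-l$ in place of $k+l$. By Jensen's inequality,

$$R_{\rm cum}(\hat G)\ge\frac{\delta^2}{2\lambda}\ge\frac{2\gamma^2}{9\lambda}=c(\lambda)\theta^{38}.\qquad ■$$

## 8 Summary: the criterion of consistency

Theorems 6 and 10, together with Lemma 2, give the main result.

**Theorem 11** *In every $\lambda$-regular problem, every ML estimator satisfies*

$$c(\lambda)\,\theta^{38}\le R_{\rm cum}(\hat G)\le R_{\rm tv}(\hat G)\le7\,\theta^{1/10}.$$

*Consequently, for any sequence of $\lambda$-regular problems with $\lambda$ fixed, and any choice of ML estimators, the following are equivalent:*

1. *$R_{\rm cum}(\hat G)\to0$;*
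2. *$R_{\rm tv}(\hat G)\to0$;*
3. *$\theta(X,K)\to0$;*
4. *$\mu(CK)\to0$ for every fixed positive integer $C$.*

Conditions 3 and 4 do not involve the true model. So if some ML estimator is consistent for one regular sequence of true models, then by Theorem 6 all ML estimators are consistent, uniformly over all true models on the same objects. The equivalence of 1 and 2 says that ML recovers the cumulative probabilities only when it also recovers the individual class probabilities.

Neither half of regularity can be omitted from the lower bound. If all objects are indiscernible, ML returns the empirical distribution. Then $R_{\rm cum}\le1/(2\sqrt n)$ for every $K$, although $\theta=\min\{1,K/n\}$. If one class has probability one at every object, ML makes no error on any $X$.

## 9 Critical number of classes

First suppose only that no two objects are indiscernible. Cutting a linear extension of $X$ into blocks of at most $\lceil\sqrt n\rceil$ objects shows that $\mu(\lceil\sqrt n\rceil)=1$. By Lemma 2, $\theta\ge1/2$ whenever $K\ge\sqrt n$. Thus in a regular problem with $\sqrt n$ or more classes, ML fails on *every* partial order. With several attributes, it fails much earlier.

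**Theorem 12** *Fix $\lambda$, and consider $\lambda$-regular problems with $K=K_n$ classes.*

*(a) Let the objects be drawn independently from a fixed density $\rho$ on $\mathbb R^m$. The assumptions on the class indices are understood conditionally on the objects, and the errors are also averaged over the objects. Then ML is consistent, in either measure, if and only if $K=o(n^{1/(m+1)})$.*

*(b) Let $X=\{0,1\}^m$, so that $n=2^m$, and let $m\to\infty$. Then ML is consistent, in either measure, if and only if $K=o(\sqrt m)$.*

*In both cases, the binary decomposition satisfies $R_{\rm cum}(\tilde G)\to0$ for every sequence $K_n$.*

**Proof.** For nonempty $S\subseteq D^+(x)$, the inequality $\Phi_{h,x}(u_h(x))\le1$ gives

$$\omega_h(x)\le\frac1{|S|}\sum_{z\in S}\big(h(z)-h(x)\big)+\frac1{|S|}. \tag{13}$$

(a) After a smooth increasing change of each coordinate, we may assume that $X\subset(0,1)^m$. Divide the cube into cells of side $1/N$, where $N=\lceil n^{1/(m+1)}\rceil$. Let $\rho_n$ be the histogram density, extended by zero outside the cube. Since $N\to\infty$ and $n/N^m\to\infty$, we have $\|\rho_n-\rho\|_1\to0$ in probability [6]. The same holds for the histogram shifted by $(1,\dots,1)/N$.

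Fix $\Lambda>2$. Call a cell *typical* if $\rho_n\le\Lambda$ on it and $\rho_n\ge1/\Lambda$ on the next cell in direction $(1,\dots,1)$. The fraction of objects in the other cells is at most $\pi(\Lambda)+o_P(1)$, where

$$\pi(\Lambda)=\int\rho\,\mathbf 1\{\rho\notin[2/\Lambda,\Lambda/2]\}\longrightarrow0\qquad(\Lambda\to\infty).$$

Extend $h\in\mathcal M$ to an isotonic function from $[0,1]^m$ to $[0,1]$. For $x$ in a typical cell, apply (13) with $S$ the objects of the next cell. The second term is at most $\Lambda N^m/n$. The first is at most the increase of $h$ from the lowest corner of the cell to the highest corner of the next one. These increases add up to at most 2 along each diagonal line of cells, and there are at most $mN^{m-1}$ such lines. A typical cell holds at most $\Lambda n/N^m$ objects. Hence

$$\theta\le\pi(\Lambda)+o_P(1)+K\Lambda\Big(\frac{2m}N+\frac{N^m}n\Big).$$

If $K=o(n^{1/(m+1)})$, it follows that $\theta\to0$ in probability.

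Conversely, fix $\Lambda$ with $\pi(\Lambda)<1/2$. Assign to each object the sum of the $m$ indices of its cell. This assignment is isotonic, and an object of $D^+(x)$ with the same value as $x$ lies in the cell of $x$. Typical cells hold at most $\Lambda N$ objects. So with probability tending to one, $\mu(b)\ge1/2$ for $b=\lceil\max\{m,\Lambda\}N\rceil$. By Lemma 2, $\theta\ge\frac12\min\{1,K/b\}$ on this event. Theorem 11 now gives (a).

(b) Write $|x|$ for the number of ones in $x$. By Chebyshev's inequality, all but a fraction $4/m$ of the vertices have at least $m/4$ upper neighbours. The increases of $h$ along all edges of the cube add up to

$$\sum_xh(x)(2|x|-m)\le n\sqrt m.$$

Using the upper neighbours as $S$ in (13), we get $\frac1n\sum_x\omega_h(x)\le4/\sqrt m+8/m$. Thus $\theta\le12K/\sqrt m$.

Conversely, give a separate value to each layer with $\big||x|-m/2\big|\le\sqrt m$, one value to all lower layers and one to all higher layers. This uses at most $5\sqrt m$ values. The middle layers are weakly supported and contain at least three quarters of the cube. By Lemma 2,

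$$\theta\ge\frac34\min\Big\{1,\frac K{5\sqrt m}\Big\}.$$

Theorem 11 gives (b).

Finally, for distinct objects $w/n\le\theta(X,2)$. To see this, take for $h$ the indicator of the objects strictly above a largest antichain; then $\omega_h=1$ on that antichain. The bounds above show that $\theta(X,2)\to0$ in both cases, in probability in case (a). The last assertion follows from Theorem 1. ■

## 10 Conclusions

For regular problems, the error of multi-class maximum likelihood under stochastic dominance lies between two fixed powers of the boundary index. This holds for every dominance relation, every number of classes and every choice of maximizer. The index is obtained by linear programming from the dominance relation and $K$ alone. We have not optimized the exponents or the constants, and we have not characterized the case of large granules, where only the upper bound applies.

The result gives a statistical reason for the binary decomposition of [15]. That method estimates the cumulative probabilities consistently whenever the width is $o(n)$, however many classes there are. The full likelihood does not. For regular problems it fails once the number of classes reaches the order $n^{1/(m+1)}$ with $m$ continuous attributes, or $\sqrt{\log n}$ on the Boolean cube.
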